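# A sorting proof of the consistency of value difference classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasif, Salzberg, Waltz, Rachlin and Aha showed that the nearest-neighbor rule with the modified value difference metric (MVDM) makes no errors on a fully observed grid whose two classes are separated by a function. We give a simpler proof. Since MVDM ignores the order of feature values, the columns may be sorted by height. The concept then becomes a staircase, and the theorem follows from one line of substitutions.

*Keywords:* Memory-based reasoning; Value difference metric; Nearest neighbor; Consistency; Ferrers diagram

## 1. Introduction

A memory-based classifier labels a query by consulting the most similar stored example. When similarity is itself learned from data, examples of different classes may end up at distance zero. The classifier can then fail even with the whole domain in memory.

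The main theorem of Kasif et al. [3, Theorem 1] rules out this failure for MVDM when a function separates the classes of a two-dimensional grid. The apparent obstacle is that MVDM treats coordinates as unordered symbols, whereas the concept is defined through their order. In this paper we turn that obstacle into the proof: because the classifier cannot see the order of the columns, we are free to choose a convenient one. The argument proves the theorem in full and relies on no cited result. For completeness we also prove the second theorem of [3], which compares MVDM with naive Bayes.

## 2. Value difference metrics at the limit

Let $G$ be a finite set of examples $X=(x_1,\ldots,x_d)$, partitioned into nonempty classes. We write $P$ for relative frequency in the database. Thus $P(C\mid x_j)$ is the fraction belonging to class $C$ among the stored examples whose $j$th feature equals $x_j$. The MVDM distance [1,9] is

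$$
\Delta(X,X')=\sum_{j=1}^{d}\sum_{C}\bigl|P(C\mid x_j)-P(C\mid x'_j)\bigr|.
$$

The *MVDM classifier* returns the class of a stored example nearest to the query.

As in [3], *at the limit* means that the database is $G$ itself. Every query $X$ is then stored, and $\Delta(X,X)=0$. Its nearest neighbors are therefore exactly the examples $X'$ with

$$
P(C\mid x'_j)=P(C\mid x_j)\qquad\text{for all } C \text{ and } j. \tag{1}
$$

## 3. Theoretical analysis

In both theorems below we show that every nearest neighbor of a query has the query's class. The conclusions thus hold however the MVDM classifier chooses among tied neighbors.

### 3.1. MVDM and separating functions

A function on the grid may oscillate arbitrarily. Sorting its columns turns the region under it into a staircase, which can be read either by columns or by rows (Fig. 1).

```
                                    g(y)
 y=4   B A B B           A B B B     1
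 y=3   B A B B    sort   A B B B     1
 y=2   A A B A    --->   A A A B     3
 y=1   A A A A           A A A A     4

f(x)   2 4 1 2           4 2 2 1
```

Fig. 1. After sorting, class $A$ fills the first $f(x)$ cells of column $x$ and the first $g(y)$ cells of row $y$.

**Theorem 1.** *Let $f:\{1,\ldots,N\}\to\{1,\ldots,N\}$ be any function. Assign a point $(x,y)$ of the grid $G=\{1,\ldots,N\}^2$ to class $A$ if $y\le f(x)$, and to class $B$ otherwise. At the limit, the MVDM classifier labels every point of $G$ correctly.*

**Proof.** Renaming the values of a feature changes no distance, so we may number the columns so that $f(1)\ge\cdots\ge f(N)$. In each row $y$ the points of $A$ now come first. Writing $g(y)$ for their number, we have

$$
(x,y)\in A\iff y\le f(x)\iff x\le g(y). \tag{2}
$$

Let $(x',y')$ be a nearest neighbor of $(x,y)$. Since $P(A\mid x)=f(x)/N$ and $P(A\mid y)=g(y)/N$, Eq. (1) gives $f(x')=f(x)$ and $g(y')=g(y)$. Hence, by (2),

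$$
(x,y)\in A\iff y\le f(x)=f(x')\iff x'\le g(y)=g(y')\iff (x',y')\in A. \qquad\square
$$

The three equivalences in the last line are Eq. (2) at the points $(x,y)$, $(x',y)$ and $(x',y')$, respectively.

The same proof works on a rectangular grid, where only the denominators change. It also works for a real-valued $f$, once $f(x)$ is replaced by the number of points of $A$ in column $x$. Finally, it covers $k$ classes lying in bands between functions $f_1\le\cdots\le f_{k-1}$. Indeed, summing (1) over the lowest $i$ classes lets us apply the proof to their union. A query and its nearest neighbor therefore lie on the same side of every $f_i$.

### 3.2. From naive Bayes to MVDM

The naive Bayes classifier (NB) assigns $X$ to the class $C$ that maximizes $P(C)\prod_j P(x_j\mid C)$. In [3], NB counts as correct when the true class is the unique maximizer. We also allow ties to be resolved by a fixed ordering of the classes.

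**Theorem 2.** *Let $G$ be any finite domain, with any number of features and classes. If NB labels every point correctly at the limit, then so does the MVDM classifier.*

**Proof.** By Bayes' rule,

$$
P(C)\prod_j P(x_j\mid C)=\Bigl[\prod_j P(x_j)\Bigr]\Bigl[P(C)^{1-d}\prod_j P(C\mid x_j)\Bigr].
$$

The first factor is positive and independent of $C$, so NB maximizes the second. By (1), the second factor is unchanged when $X$ is replaced by a nearest neighbor $X'$. Thus NB gives $X$ and $X'$ the same label. Since NB is correct at both points, they have the same class. $\square$

This is the argument that [3] gives for two features and two classes, written in general form. We claim no new idea for it.

## 4. Summary of related research

Value difference metrics originate with Stanfill and Waltz [9], and MVDM with Cost and Salzberg [1]. Their behavior at the limit was studied by Rachlin et al. [6] and then by Kasif et al. [3], from whom both theorems are taken. The reduction to neighbors at distance zero is also used in [3]. Meek [5] records it for general feature maps.

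The only earlier proof of Theorem 1 that we know is the one in [3], which argues by contradiction. From a pair of points in opposite classes at distance zero, it deduces that the two columns have equal height and that one row lies above the other. It then introduces a set of columns for each of the two rows and proves an inclusion between these sets. A cardinality argument turns the inclusion into an equality, and a column belonging to just one of the sets gives the contradiction. The present proof keeps the computation of the row and column frequencies and replaces all the remaining steps by the sort and Eq. (2). It needs no auxiliary sets, no comparison of the two rows and no witness.

The combinatorics of staircases is classical. Eq. (2) is the relation between a partition and its conjugate [4, Section I.1]. Relations that can be sorted into a staircase are the Ferrers relations of Riguet [7], and staircase matrices are basic to Ryser's study of row and column sums [8]. Viewed as bipartite graphs, they are the difference graphs of Hammer, Peled and Sun [2], whose neighborhoods on each side are nested.

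That last viewpoint offers another route to Theorem 1. One checks that the columns are nested and that the rows are nested, argues that nested finite sets of equal size coincide, and then changes one coordinate at a time. This route retains the inclusion and cardinality steps of [3]. Sorting exploits the same structure but makes those steps unnecessary, because membership in a row becomes a comparison with the very number that MVDM records. Our contribution is this use of the staircase form, which we have not found in the literature on value difference metrics.

## 5. Conclusion

For a concept separated by a function, MVDM records the height of each column and the number of positive points in each row. Once the columns are sorted, each of these numbers spells out all the labels on its line. Passing to a column, and then to a row, with the same number therefore preserves the label, and this is the consistency theorem.
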